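\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{mathrsfs}

\theoremstyle{remark}
\newtheorem{theorem}{\hskip 1em Theorem}
\newtheorem{proposition}{\hskip 1em Proposition}
\newtheorem{lemma}{\hskip 1em Lemma}
\newtheorem{corollary}{\hskip 1em Corollary}
\newtheorem{remark}{\hskip 1em Remark}
\newtheorem{definition}{\hskip 1em Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\KL}{\mathrm D}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tW}{\widetilde W}
\allowdisplaybreaks

\begin{document}

\title{Exact Second-Order Scaling Laws of Deterministic Identification over Asymmetric Heavy-Tailed Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the second-order term of deterministic identification (DID), including its constant, for a class of binary-input memoryless channels. The likelihood ratio is assumed to have a regularly varying tail of index $\alpha\in(1,2)$, and its inverse a lighter tail of index $\beta\in(\alpha,2]$, where finite variance counts as $\beta=2$. The errors are either fixed with sum below one, or vanish subexponentially with proportional exponents. The gap to capacity is an explicit multiple of a sparse detection threshold times a logarithm, and it depends on the errors through a non-Gaussian infinitely divisible law. For on--off keying over noncoherent Rayleigh fading with signal-to-noise ratio $s>1$ and fixed errors, the gap is a constant times $n^{1/(1+s)}\ln n$ nats. The direct part uses clustered codes, which are provably better than codes whose minimum distance meets the detection threshold. The converse shows that a randomly chosen neighboring codeword is asymptotically no easier to detect than independent sparse flips.
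\end{abstract}

\section{Introduction}

Wake-up radios, alarms and paging systems ask a receiver a single question: is the transmitted identity its own? Ahlswede and Dueck~\cite{AD} formalized this task as \emph{identification via channels}. With a randomized encoder, the number of identities grows doubly exponentially in the blocklength $n$, and the second-order rate is known when the type-II error vanishes~\cite{Watanabe}.

Without randomization one obtains \emph{deterministic identification} (DID). The DID capacity of a discrete memoryless channel is the logarithm of the number of distinct rows~\cite{JaJa,AC,SPBD}. It does not depend on the strength of the noise, so the quality of the channel first appears in the second-order term.

For continuous inputs, the message length has order $n\log n$ and is controlled by a Minkowski dimension~\cite{CDBWdim}. Rate--reliability bounds were given in~\cite{CDBWrr}, and multi-layer codes have since settled the capacity of the Gaussian and Bernoulli channels~\cite{CDBWgauss,CDBWbern}. For finite inputs, Liu, Yao, Yan, Ma and Hu~\cite{Liu} asked how the gap to capacity scales with the reliability. For the binary symmetric channel (BSC) with both errors equal to $e^{-L}$, they placed it between the orders $L\ln(n/L)$ and $\sqrt{nL}\ln(n/L)$. Both bounds pass through the minimum distance of the code. None of these works identifies a second-order term of DID.

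In this paper, we find that term exactly for binary-input channels whose likelihood ratio has a power tail of infinite variance, with a strictly lighter tail in the opposite direction. The main example is on--off keying over Rayleigh fading without channel state information~\cite{ATS}, at signal-to-noise ratios above $0$~dB. We treat fixed and subexponentially vanishing errors, and obtain the leading behavior of the rate--reliability function at small exponents. The result extends to larger alphabets with one dominant pair of letters. The BSC has a bounded likelihood ratio and is not covered.

Several tools are borrowed. Non-Gaussian limits in sparse detection go back to Dobrushin~\cite{Dobrushin} and Ingster~\cite{Ingster}; see also~\cite{CJJ,DJ}. Testing first for a cluster and then inside it is the principle of the multi-layer codes in~\cite{CDBWgauss}. Our clusters come from the random-order partitions of~\cite{CKR,MN}, and our counting argument is of Johnson type~\cite{Johnson}. The main new step is Proposition~\ref{prop:compare}. It compares a mixture of codewords from an arbitrary code with a product measure, with no loss in the constant.

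\section{Problem Formulation}

Logarithms are natural, and $\KL(\cdot\|\cdot)$ is relative entropy. We write $\kl(x\|\mu)$ for the relative entropy between Bernoulli laws. The letter $C$ denotes constants that do not depend on $n$. Binary words are identified with subsets of $[n]=\{1,\dots,n\}$.

\subsection{Deterministic Identification Codes}

\begin{definition}[DID Code]
Let $(W_x)_{x\in\mathcal X}$ be a memoryless channel with a measurable output space $\mathcal Y$. An $(n,N,\lambda_1,\lambda_2)$ DID code is a set $\mathscr C\subseteq\mathcal X^n$ of $N$ words, together with regions $\mathcal D_u\subseteq\mathcal Y^n$, such that
\[
W^n(\mathcal D_u^c\mid u)\le\lambda_1,\qquad W^n(\mathcal D_u\mid v)\le\lambda_2
\]
for all distinct $u,v\in\mathscr C$. The largest possible $N$ is denoted by $N^*$. For $\mathcal X=\{0,1\}$, we write $N_w^*$ for the maximum over codes whose words all have weight $w$.
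\end{definition}

Let $W_0,W_1$ be mutually absolutely continuous, and write $\E_j$ for expectation under $W_j$. Put
\[
\ell:=\frac{\mathrm dW_1}{\mathrm dW_0},\qquad F(x):=W_0(\ell>x).
\]

\begin{definition}[Tail Indices]\label{def:tails}
Let $1<\alpha<\beta\le2$. The channel has \emph{tail indices} $(\alpha,\beta)$ if the following hold.
\begin{itemize}
\item $F$ is regularly varying with index $-\alpha$. That is, $F(cx)/F(x)\to c^{-\alpha}$ as $x\to\infty$, for every $c>0$.
\item $\E_1\ell^{-\kappa}<\infty$ for all $0<\kappa<\beta$. If $\beta<2$, then also $W_1(1/\ell>x)=x^{-\beta+o(1)}$.
\end{itemize}
For such a channel we set
\[
\gamma_0:=1-\frac1\alpha,\qquad \gamma_1:=1-\frac1\beta,\qquad \theta:=1-\frac{\gamma_0}{\gamma_1}\in(0,1).
\]
\end{definition}

Appending an independent uniform variable to the output does not change $\ell$. Our results therefore also hold for randomized decision rules.

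The \emph{on--off Rayleigh channel} is $Y=\sqrt s\,Hx+N_0$. Here $x\in\{0,1\}$, and $H,N_0$ are independent standard complex Gaussians, drawn afresh at each use and unknown to both parties. We have
\[
\ell(y)=\frac{1}{1+s}\exp\Big(\frac{s|y|^2}{1+s}\Big).
\]
Hence $1/\ell$ is bounded, and
\begin{equation}\label{eq:rayleigh}
F(x)=\big((1+s)x\big)^{-(1+s)/s},\qquad x\ge1.
\end{equation}
For $s>1$ the tail indices are $(1+1/s,\,2)$.

\subsection{Second-Order DID Asymptotics}

For $\operatorname{Re}z<\alpha$, define
\begin{align}
\psi(z)&:=\int_0^\infty\big[(1+x)^z-1-zx\big]\,\alpha x^{-\alpha-1}\,\mathrm dx\notag\\
&=\frac{z(z-1)}{\alpha-1}\,\mathrm B(2-\alpha,\alpha-z).\label{eq:psi}
\end{align}
Here $\mathrm B$ is the beta function, and the second form follows from two integrations by parts. On the real axis $\psi$ is strictly convex, with $\psi(0)=\psi(1)=0$.

By the L\'evy--Khintchine formula, there is a L\'evy process $(G_\sigma)_{\sigma\ge0}$ with $\E e^{zG_\sigma}=e^{\sigma\psi(z)}$. Its L\'evy measure is infinite and has unbounded support in $(0,\infty)$. For $\sigma>0$, the variable $G_\sigma$ is thus atomless~\cite[Thm.~27.4]{Sato} and unbounded above. For $0<\lambda<1$, let
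\[
\Phi_\sigma(\lambda):=\E\big[e^{G_\sigma};\,G_\sigma\le c\big],\quad\text{where }\mathbb P(G_\sigma>c)=\lambda.
\]
This is the least type-II error at type-I error $\lambda$ when the likelihood ratio is $e^{G_\sigma}$.

The function $\sigma\mapsto\Phi_\sigma(\lambda)$ is strictly decreasing. Indeed, the test $\{G_\sigma\le c\}$ is still available at a time $\sigma'>\sigma$. It is not a Neyman--Pearson test there, because $\mathbb P(G_\sigma\le c,\,G_{\sigma'}>c')>0$ for every $c'$. Moreover, the Bhattacharyya coefficient is $e^{\sigma\psi(1/2)}$ with $\psi(1/2)<0$. Hence $\Phi_\sigma(\lambda)$ tends to $1-\lambda$ as $\sigma\to0$ and to $0$ as $\sigma\to\infty$.

For $t\in[0,1]$, put
\[
I_1(t):=t\psi'(t)-\psi(t),\qquad I_2(t):=(t-1)\psi'(t)-\psi(t).
\]
The function $I_1$ increases strictly from $0$, and $I_2$ decreases strictly to $0$.

\begin{definition}[Reliability Regimes]\label{def:regimes}
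We consider two cases.

\noindent\textbf{Case~1.} \emph{The errors $\lambda_1,\lambda_2>0$ are fixed and $\lambda_1+\lambda_2<1$.} Set $L:=1$, $t:=1$ and
\[
\tau:=\inf\{\sigma>0:\Phi_\sigma(\lambda_1)<\lambda_2\}\in(0,\infty).
\]

\noindent\textbf{Case~2.} \emph{$-\ln\lambda_j\sim e_jL$ for constants $e_1,e_2>0$, where $L=L_n\to\infty$ and $L=o(n)$.} Let $(t,\tau)\in(0,1)\times(0,\infty)$ be the unique solution of
\[
\tau I_1(t)=e_1,\qquad \tau I_2(t)=e_2.
\]
For $e_1=e_2=1$, this gives $1/\tau=\max_{[0,1]}(-\psi)$.
\end{definition}

Given $p\in(0,1)$, choose $\eps_n$ and define the \emph{detection threshold} $d_n$ by
\begin{equation}\label{eq:dn}
(1-p)n\,F(1/\eps_n)\sim\tau L,\qquad d_n:=(1-p)n\,\eps_n.
\end{equation}
By regular variation, $\eps_n$ exists and is unique up to a factor $1+o(1)$. With $\Lambda:=\ln(n/L)\to\infty$, we have
\begin{equation}\label{eq:scales}
\eps_n=e^{-(1/\alpha+o(1))\Lambda},\qquad d_n=Le^{(\gamma_0+o(1))\Lambda}.
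\end{equation}
In particular, $L+\ln n=o(d_n)$ and $d_n\Lambda=o(n)$.

A sequence of probabilities $\delta_n$ is called \emph{negligible} if $L^{-1}\ln(1/\delta_n)\to\infty$. In both cases, a negligible sequence is $o(\min\{\lambda_1,\lambda_2\})$.

\subsection{Auxiliary Results}

Let $g_\eps:=1+\eps(\ell-1)$. This is the density of the sparse mixture $W_\eps:=(1-\eps)W_0+\eps W_1$ with respect to $W_0$.

\begin{lemma}[Sparse Mixtures]\label{lem:mix}
Fix $z$ with $\operatorname{Re}z\le1$ and a real $y\le0$. As $\eps\to0$,
\begin{align}
\E_0g_\eps^z-1&=(\psi(z)+o(1))F(1/\eps),\label{eq:m0}\\
\eps(\E_1g_\eps^y-1)&=(\psi(y+1)-\psi(y)+o(1))F(1/\eps),\label{eq:m1}
\end{align}
and
\begin{equation}\label{eq:m2}
\E_0\min\{\eps^2\ell^2,\eps\ell\}=O(F(1/\eps)).
\end{equation}
\end{lemma}

\begin{proof}
Let $f(x)=(1+x)^z-1-zx$. Since $\E_0\ell=1$, the left side of~\eqref{eq:m0} equals $\E_0f(\eps(\ell-1))$. The event $\{\ell\le1\}$ contributes $O(\eps^2)=o(F(1/\eps))$. The remainder is
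\[
\int_0^\infty f'(x)F(1+x/\eps)\,\mathrm dx,
\]
where $|f'(x)|\le C\min\{x,1\}$.

Fix $\delta>0$ with $1<\alpha-\delta<\alpha+\delta<2$. Potter's bounds~\cite[Thm.~1.5.6]{BGT} give, for small $\eps$,
\[
\frac{F(x/\eps)}{F(1/\eps)}\le C\max\{x^{-\alpha-\delta},x^{-\alpha+\delta}\}
\]
whenever $x/\eps$ exceeds a fixed constant. Since $F\le1$, this extends to all $x>0$ after enlarging $C$. Also $F(1+x/\eps)/F(1/\eps)\to x^{-\alpha}$. Dominated convergence proves~\eqref{eq:m0}, because $\int_0^\infty f'(x)x^{-\alpha}\,\mathrm dx=\psi(z)$.

The same domination, applied to $\min\{x^2,x\}$, proves~\eqref{eq:m2}. Finally,~\eqref{eq:m1} follows from~\eqref{eq:m0} and the identity $\E_0g_\eps^{y+1}=(1-\eps)\E_0g_\eps^y+\eps\E_1g_\eps^y$.
\end{proof}

Suppose that $m\sim(1-p)n$ and $\eps=\rho\eps_n$ for a constant $\rho>0$. Then $mF(1/\eps)\sim\rho^\alpha\tau L$. Let $J:=\sum_{i=1}^m\ln g_\eps(Y_i)$, where the $Y_i$ are independent with law $W_0$. By~\eqref{eq:m0},
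\begin{align}
J&\Rightarrow G_{\rho^\alpha\tau}&&\text{in Case 1},\label{eq:lim1}\\
L^{-1}\ln\E e^{zJ}&\to\rho^\alpha\tau\psi(z),\quad z\le1,&&\text{in Case 2}.\label{eq:lim2}
\end{align}

\begin{lemma}[Counting Test]\label{lem:count}
Let $P,P'$ be laws and $H$ an event with $\Delta:=P'(H)-P(H)>0$. Consider $m$ independent observations, each with law $P$ or $P'$. There is a test between ``none has law $P'$'' and ``at least $k$ have law $P'$'' with both errors at most
\[
\exp\Big(-\frac{(k\Delta)^2}{8(mP(H)+k\Delta)}\Big).
\]
\end{lemma}

\begin{proof}
Compare the number of observations in $H$ with $mP(H)+k\Delta/2$. The worst alternative has exactly $k$ observations with law $P'$. Apply the Chernoff bounds for sums of independent indicators.
\end{proof}

\begin{lemma}[Interval Bound]\label{lem:interval}
Let $\mathscr C$ be a nonempty family of $w$-subsets of $[n]$. Choose uniformly a word $u\in\mathscr C$, a $k$-set $T\subseteq u^c$ and an $l$-set $S\subseteq u$. The probability that $u$ is the only $v\in\mathscr C$ with $u\setminus S\subseteq v\subseteq u\cup T$ is at most
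\[
\binom nw\Big/\Big(|\mathscr C|\binom{k+l}{k}\Big).
\]
\end{lemma}

\begin{proof}
There are $\binom nw\binom{n-w}k\binom wl$ triples $(u,T,S)$ in which $u$ is an arbitrary $w$-set. Each pair $(u\setminus S,u\cup T)$ comes from exactly $\binom{k+l}k$ of them. It comes from at most one triple in the stated event. Divide the number of pairs by $|\mathscr C|\binom{n-w}k\binom wl$.
\end{proof}

\section{Second-Order DID Asymptotics of Heavy-Tailed Channels}

A receiver needs about $d_n$ flips from $0$ to $1$ to notice them at unknown positions. The main theorem states that each of these flips costs $\theta\ln(n/L)$ nats.

\begin{theorem}[Exact Second-Order Term]\label{thm:main}
Let the channel have tail indices $(\alpha,\beta)$ with $1<\alpha<\beta\le2$, and let the errors be as in Case~1 or Case~2 of Definition~\ref{def:regimes}. If $w/n\to p\in(0,1)$, then
\begin{equation}\label{eq:cw}
\ln N_w^*=\ln\binom nw-(\theta+o(1))\,d_n\ln\frac nL .
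\end{equation}
Without a weight constraint,
\begin{equation}\label{eq:free}
\ln N^*=n\ln2-(\theta+o(1))\,d_n\ln\frac nL,
\end{equation}
where $d_n$ is evaluated at $p=1/2$.
\end{theorem}

Substituting~\eqref{eq:rayleigh} into~\eqref{eq:dn} gives the following formula.

\begin{corollary}[Rayleigh Fading]\label{cor:rayleigh}
For the on--off Rayleigh channel with $s>1$, and errors as in Definition~\ref{def:regimes},
\[
n\ln2-\ln N^*\sim(s-1)\,(\tau L)^{\frac s{1+s}}\Big(\frac n2\Big)^{\frac1{1+s}}\ln\frac nL .
\]
In particular, for fixed errors, every order $n^\gamma\ln n$ with $0<\gamma<1/2$ occurs.
\end{corollary}

\begin{remark}[Exponentially Small Errors]
Let $\lambda_j=e^{-e_jEn}$, and let $R(E)$ be either the upper or the lower limit of $n^{-1}\ln N^*$. Take $\tau$ from Case~2, and choose $\eps(E)$ with $F(1/\eps(E))\sim2\tau E$. Then
\[
\ln2-R(E)\sim\frac\theta2\,\eps(E)\ln\frac1E\qquad(E\to0).
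\]
Otherwise, we could choose $E_i\to0$ and sufficiently large $n_i$ that contradict~\eqref{eq:free} with $L=E_in_i$.
\end{remark}

\begin{remark}[Minimum Distance Is Suboptimal]
The analogue of the design in~\cite{Liu} is a constant-weight code with $|v\setminus u|\ge d_n$ for all distinct codewords. Apply Lemma~\ref{lem:interval} with $l=w$ and $k=\lceil d_n\rceil-1$. It shows that every such code loses at least $(1-\gamma_0-o(1))d_n\Lambda$ nats, and $1-\gamma_0>\theta$. On the Rayleigh channel, this loss exceeds the optimum by the factor $s/(s-1)$.
\end{remark}

It suffices to prove~\eqref{eq:cw}. Indeed, $w=\lfloor n/2\rfloor$ gives the lower bound in~\eqref{eq:free}. An optimal code then has $e^{n\ln2-o(n)}$ words, so its largest weight class has $w/n\to1/2$. This class contains at least $N^*/(n+1)$ words, which gives the upper bound.

In the proof, $m:=n-w$, and $\xi$ is fixed with $0<\xi<\min\{\theta,1-\theta\}$. All statements are for sufficiently large $n$.

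\smallskip
\noindent\emph{Geometric preparation.}
We first arrange a large family of words in separated clusters.

\begin{proposition}\label{prop:cluster}
Let $1\le a\le b\le\frac12\min\{w,m\}$ and $r\ge1$ be integers. There is a family $\mathscr G$ of $w$-sets with
\[
|\mathscr G|\ge\frac1{n+1}\Big(\frac{ab}{n^2}\Big)^r\binom nw,
\]
and a center $Z(u)\subseteq[n]$ for each $u\in\mathscr G$, such that
\begin{enumerate}
\item $|u\setminus Z(u)|=a$ and $|Z(u)\setminus u|=b$;
\item if $u,v\in\mathscr G$ and $|v\setminus u|\le r$, then $Z(u)=Z(v)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Order all sets of size $w-a+b$ uniformly at random. Let $Z(u)$ be the first set $Z$ with $|u\setminus Z|\le a+r$. Put $u$ in $\mathscr G$ if $|u\setminus Z(u)|=a$. This gives the first property.

Suppose that $u,v\in\mathscr G$ and $|v\setminus u|=|u\setminus v|\le r$. Then $|v\setminus Z(u)|\le a+r$ and $|u\setminus Z(v)|\le a+r$. Neither center can precede the other, so they are equal.

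The number of sets $Z$ with $|u\setminus Z|=j$ is $n_j=\binom wj\binom m{j-a+b}$. Whenever $n_j>0$,
\[
\frac{n_{j+1}}{n_j}=\frac{(w-j)(m-j+a-b)}{(j+1)(j+1-a+b)}.
\]
This ratio is at least $1$ for $j<a$, and at most $n^2/(ab)$ for $j\ge a$. Therefore
\[
\mathbb P(u\in\mathscr G)=\frac{n_a}{\sum_{j\le a+r}n_j}\ge\frac1{n+1}\Big(\frac{ab}{n^2}\Big)^r.
\]
Some ordering attains at least the expected size.
\end{proof}

\noindent\emph{Proof of achievability.}
Set
\begin{align*}
r&=\lceil(1+2\xi)d_n\rceil,& k&=\lceil\xi d_n\rceil,\\
a&=\lceil ne^{-(\theta+\xi)\Lambda}\rceil,& b&=\lceil ne^{-\xi\Lambda}\rceil.
\end{align*}
Take $\mathscr G$ from Proposition~\ref{prop:cluster}. Greedily select $\mathscr C\subseteq\mathscr G$ with $|v\setminus u|\ge2k$ for all distinct $u,v\in\mathscr C$. Each selection removes at most $(en/2k)^{4k}\le e^{4k\Lambda}$ words. Hence
\begin{align}
\ln\frac{\binom nw}{|\mathscr C|}&\le\ln(n+1)+r(\theta+2\xi)\Lambda+4k\Lambda\notag\\
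&=(\theta+O(\xi))\,d_n\Lambda.\label{eq:size}
\end{align}
The receiver for $u$ accepts if one global test and two local tests all accept.

\emph{The global test.}
Let $\eps=(1+\xi)\eps_n$ and $\sigma=(1+\xi)^\alpha\tau>\tau$. The test accepts if
\[
\sum_{i\notin u}\ln g_\eps(Y_i)\le c.
\]
We claim that $c$ can be chosen so that, as a test of $W_0^{m}$ against $W_\eps^{m}$, it has errors at most $(1-\delta)\lambda_1$ and $(1-\delta)\lambda_2$ for some constant $\delta>0$. These errors equal $\mathbb P(J>c)$ and $\E[e^J;J\le c]$.

\noindent\textbf{Case~1.} \emph{Fixed errors.}
We have $\Phi_\sigma(\lambda_1)<\lambda_2$, and $G_\sigma$ is atomless. So there is a $c$ with $\mathbb P(G_\sigma>c)<\lambda_1$ and $\E[e^{G_\sigma};G_\sigma\le c]<\lambda_2$. The claim follows from~\eqref{eq:lim1}.

\noindent\textbf{Case~2.} \emph{Vanishing errors.}
Take $c=\sigma L\psi'(t)$. The two errors are at most $e^{-tc}\E e^{tJ}$ and $e^{(1-t)c}\E e^{tJ}$. By~\eqref{eq:lim2}, these bounds equal $e^{-(\sigma I_j(t)+o(1))L}$ for $j=1,2$. The claim follows because $\sigma I_j(t)>e_j$.

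Let $f_j$ be the acceptance probability when $|v\setminus u|=j$. The variable $\ell$ is stochastically larger under $W_1$ than under $W_0$, so $f_j$ is nonincreasing. Under $W_\eps^m$, the number of flips is $\mathrm{Bin}(m,\eps)$. Thus, for $j\ge r$,
\begin{equation}\label{eq:global}
f_j\le\frac{(1-\delta)\lambda_2}{\mathbb P(\mathrm{Bin}(m,\eps)\le r)}\le\lambda_2.
\end{equation}

\emph{The local tests.}
The first local test uses the $b$ zeros of $u$ that lie in $Z(u)$. It checks whether at least $k$ of them have become ones. Apply Lemma~\ref{lem:count} with $P=W_0$, $P'=W_1$ and $H=\{\ell>x\}$, where $x=(b/L)^{1/\alpha}$. Since $W_1(H)\ge xW_0(H)$, we get from~\eqref{eq:scales}
\[
bW_0(H)=Le^{o(\Lambda)},\qquad k\Delta\ge Le^{(\xi\gamma_0+o(1))\Lambda}.
\]
Both errors are therefore negligible.

The second local test uses the $a$ ones of $u$ that lie outside $Z(u)$. It checks whether at least $k$ of them have become zeros. Now $P=W_1$ and $P'=W_0$, and
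\[
a/L=e^{(\gamma_0/\gamma_1-\xi+o(1))\Lambda}.
\]
If $\beta<2$, take $H=\{1/\ell>(a/L)^{1/\beta}\}$. As before,
\[
aW_1(H)=Le^{o(\Lambda)},\qquad k\Delta\ge Le^{(\xi\gamma_1+o(1))\Lambda}.
\]
If $\beta=2$, take $H=\{\ell<1\}$. Then $\Delta$ is a positive constant, $k/L\to\infty$, and $k^2/a=Le^{(\xi+o(1))\Lambda}$. In either case, both errors are negligible.

\emph{The errors of the code.}
The type-I error is at most $(1-\delta/2)\lambda_1$ by the union bound. Suppose that $v\ne u$ is sent. If $|v\setminus u|\ge r$, then~\eqref{eq:global} applies. Otherwise $u$ and $v$ have the same center $Z$, and $|u\setminus Z|=|v\setminus Z|$. Outside $Z$, the word $v$ thus adds as many ones as it removes. Consequently,
\[
2k\le|v\setminus u|=|(Z\setminus u)\cap v|+|(u\setminus Z)\setminus v|.
\]
One of the two terms is at least $k$, so the corresponding local test accepts with negligible probability. Letting $\xi\to0$ in~\eqref{eq:size} proves the lower bound in~\eqref{eq:cw}.\qed

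\smallskip
\noindent\emph{Proof of converse.}
Suppose that, for infinitely many $n$, there is a DID code $\mathscr C$ of weight $w$ with
\begin{equation}\label{eq:toolarge}
|\mathscr C|\ge\binom nw\exp\big(-(1-2\xi)(\theta-\xi)d_n\Lambda\big).
\end{equation}
We work along these $n$. We shall find a codeword $u$ and a mixture of other codewords that no region $\mathcal D_u$ can separate with the required errors.

Let $\eps=(1-\xi)\eps_n$, $g=g_\eps$ and $\sigma=(1-\xi)^\alpha\tau<\tau$. With $t$ from Definition~\ref{def:regimes}, put
\[
\mathsf z_j=\E_jg^{t-1},\qquad \mathsf z=\E_0g^t,\qquad \mu=\eps\,\mathsf z_1/\mathsf z,
\]
and define the tilted laws
\[
\tW_j=g^{t-1}W_j/\mathsf z_j,\qquad \tW=g^tW_0/\mathsf z.
\]
Then $\tW=(1-\mu)\tW_0+\mu\tW_1$. In Case~1 we have $t=1$, so $\tW_j=W_j$ and $\tW=W_\eps$.

Lemma~\ref{lem:mix} and $F(1/\eps)=o(\eps)$ give $\mathsf z_0,\mathsf z_1,\mathsf z\to1$. Also $g^{t-1}\le1/(1-\eps)$. Hence
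\begin{equation}\label{eq:tiltbounds}
\mu\sim\eps,\qquad \tW_j\le2W_j.
\end{equation}

\emph{A random neighbor.}
Let
\[
q=\exp\Big(-\Big(\frac{\gamma_0}{\beta-1}+\xi\Big)\Lambda\Big).
\]
Since $1/\alpha-\gamma_0/(\beta-1)=\theta$, we have $q/\mu=e^{(\theta-\xi+o(1))\Lambda}$.

Given a codeword $u$, mark the positions independently. Position $i$ is marked with probability $\mu_i=\mu$ if $i\notin u$, and $\mu_i=q$ if $i\in u$. Let $M_i$ be the indicator of the mark. Let $T\subseteq u^c$ and $S\subseteq u$ be the marked sets.

In probability, $|T|\sim(1-\xi)d_n$ and $|S|\sim wq$. Thus, with probability tending to one,
\[
\ln\binom{|T|+|S|}{|T|}\ge|T|\ln\frac{|S|}{|T|}\ge\Big(1-\frac{3\xi}2\Big)(\theta-\xi)d_n\Lambda.
\]
Apply Lemma~\ref{lem:interval} conditionally on $|T|$ and $|S|$, and use~\eqref{eq:toolarge}. For a uniformly chosen $u$, another codeword lies between $u\setminus S$ and $u\cup T$ with probability $1-o(1)$. We fix a codeword $u$ for which this holds.

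Let $V$ be the lexicographically first such codeword, and set $V=u$ if there is none. Let $A_i$ be the indicator that $V$ and $u$ differ at position $i$. Then $\mathbb P(V=u)\to0$, and
\begin{equation}\label{eq:dominate}
A_i\le M_i,\qquad \sum_{i\in u}A_i=\sum_{i\notin u}A_i\le|T|.
\end{equation}
The flips $A_i$ may depend on all the marks in an arbitrary way. Only~\eqref{eq:dominate} will be used.

\emph{Two output laws.}
We define a joint law $\mathsf P$ of the marks and $Y_1,\dots,Y_n$ recursively. Once the law of the marks and $Y^{i-1}$ is defined, let
\[
\pi_i=\mathsf P(A_i=1\mid Y^{i-1}).
\]
Given the marks and $Y^{i-1}$, draw $Y_i$ from $K_i^{A_i}$, defined as follows. For $i\in u$, set $\hat\pi_i=0$, $K_i^0=W_1$ and $K_i^1=W_0$. For $i\notin u$, set $\hat\pi_i=\min\{\pi_i,\mu\}$ and
\[
K_i^1=\tW_1,\qquad K_i^0=\omega_i\tW_0+(1-\omega_i)W_0,
\]
where
\[
\omega_i=\frac{\hat\pi_i(1-\mu)}{\mu(1-\hat\pi_i)}\in[0,1].
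\]
Write $K_i^x=(1-x)K_i^0+xK_i^1$ for $x\in[0,1]$. Under $\mathsf P$, the law of $Y_i$ given $Y^{i-1}$ is $K_i^{\pi_i}$. Let $\mathsf P^*$ be the law of $Y^n$ whose conditional laws are $K_i^{\hat\pi_i}$ instead.

The choice of $\omega_i$ gives
\[
K_i^{\hat\pi_i}=\frac{\hat\pi_i}\mu\,\tW+\Big(1-\frac{\hat\pi_i}\mu\Big)W_0,\qquad i\notin u.
\]
Consider the Markov kernel $\mathcal K$ that receives samples $(X_i)_{i\notin u}$ and produces $Y_1,\dots,Y_n$ in order. For $i\in u$, it draws $Y_i$ from $W_1$. For $i\notin u$, it copies $X_i$ with probability $\hat\pi_i(Y^{i-1})/\mu$, and otherwise draws $Y_i$ from $W_0$. Then
\begin{equation}\label{eq:garble}
\mathcal K\,W_0^{m}=W^n(\cdot\mid u),\qquad \mathcal K\,\tW^{m}=\mathsf P^*.
\end{equation}
So $\mathsf P^*$ is no easier to distinguish from $u$ than $\tW^m$ is from $W_0^m$. It remains to show that replacing $\pi_i$ by $\hat\pi_i$ changes little.

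\begin{proposition}\label{prop:compare}
$\KL(\mathsf P_{Y^n}\|\mathsf P^*)=o(L)$.
\end{proposition}

\begin{proof}
We begin with single-letter estimates. For $1<\kappa\le2$ and $y\ge-1$,
\begin{equation}\label{eq:phi}
(1+y)\ln(1+y)-y\le\min\{y^2,C|y|^\kappa\}.
\end{equation}
For $\nu\le x\le8\nu$ we have $\kl(x\|\nu)\ge(x-\nu)^2/(16\nu)$. For $x\ge8\nu$ we have $\kl(x\|\nu)\ge\frac12x\ln(x/\nu)$. Treating $x\le\sqrt\nu$ and $x>\sqrt\nu$ separately gives
\begin{equation}\label{eq:sdpi}
\sup_{8\nu\le x\le1}\frac{x^\kappa}{\kl(x\|\nu)}\to0\qquad(\nu\to0).
\end{equation}
Below, $\eta_n$ denotes a deterministic sequence tending to zero.

Let $i\notin u$. By~\eqref{eq:tiltbounds}, $\frac12\tW_0\le K_i^0\le2W_0$. So the density $\ell_i=\mathrm dK_i^1/\mathrm dK_i^0$ is at most $2\ell\,\mathsf z_0/\mathsf z_1\le3\ell$. We have
\[
\frac{\mathrm dK_i^x}{\mathrm dK_i^\mu}=1+(x-\mu)U,\qquad U=\frac{\ell_i-1}{1+\mu(\ell_i-1)}.
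\]
Under $K_i^\mu$, the variable $U$ has mean zero. For a fixed $\kappa\in(1,\alpha)$, it satisfies $\E|U|^\kappa\le4\E_0(1+3\ell)^\kappa\le C$. By~\eqref{eq:m2}, it also satisfies
\[
\mu^2\E U^2\le2\mu^2+2\E_0\min\{9\mu^2\ell^2,3\mu\ell\}\le CL/m.
\]
It follows from~\eqref{eq:phi} that
\[
\KL(K_i^x\|K_i^\mu)\le C\min\Big\{\frac Lm\Big(\frac{x-\mu}\mu\Big)^2,\ |x-\mu|^\kappa\Big\}.
\]
Use the first term for $x\le8\mu$, noting that $L/(m\mu)\to0$. Use the second term and~\eqref{eq:sdpi} for $x>8\mu$. This gives, uniformly in $i\notin u$ and in the past outputs,
\begin{equation}\label{eq:zeros}
\KL(K_i^x\|K_i^\mu)\le
\begin{cases}
CL/m,&x\le\mu,\\
\eta_n\,\kl(x\|\mu),&x\ge\mu.
\end{cases}
\end{equation}

Now let $i\in u$. Choose $\kappa'\in(1,\beta)$ so close to $\beta$ that
\[
(\kappa'-1)\Big(\frac{\gamma_0}{\beta-1}+\xi\Big)>\gamma_0.
\]
Then $q^{\kappa'-1}d_n=o(L)$. By~\eqref{eq:phi} and Definition~\ref{def:tails}, $\KL(K_i^x\|W_1)\le Cx^{\kappa'}$. Together with~\eqref{eq:sdpi}, this shows that for $0\le x\le x'\le1$,
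\begin{equation}\label{eq:ones}
\KL(K_i^x\|W_1)\le Cq^{\kappa'-1}x+\eta_n\,\kl(x'\|q).
\end{equation}

We next bound the information that the outputs carry about the marks. Let $\bar A_i\le\bar M_i$ be the conditional expectations of $A_i$ and $M_i$ given $(Y^{i-1},M_{i+1}^n)$. Put
\[
\Sigma=\sum_{i=1}^n\E\,\kl(\bar M_i\|\mu_i)<\infty.
\]
The marks are independent, so the sum identity of Csisz\'ar and K\"orner~\cite[Lemma~7]{CK} gives
\[
\Sigma=\sum_iI(M_i;Y^{i-1}\mid M_{i+1}^n)=\sum_iI(Y_i;M_{i+1}^n\mid Y^{i-1}).
\]
Given $(Y^{i-1},M_{i+1}^n)$, the output $Y_i$ has law $K_i^{\bar A_i}$. Each term in the last sum is at most the expected divergence from any law that depends only on $Y^{i-1}$. Hence
\begin{equation}\label{eq:selfbound}
\Sigma\le\sum_{i\notin u}\E\,\KL(K_i^{\bar A_i}\|K_i^\mu)+\sum_{i\in u}\E\,\KL(K_i^{\bar A_i}\|W_1).
\end{equation}
Insert~\eqref{eq:zeros} and~\eqref{eq:ones}, using $\bar A_i\le\bar M_i$. By~\eqref{eq:dominate}, $\sum_{i\in u}\E\bar A_i\le m\mu\le d_n$. We obtain
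\[
\Sigma\le CL+Cq^{\kappa'-1}d_n+\eta_n\Sigma,
\]
and therefore $\Sigma=O(L)$. Applying~\eqref{eq:ones} again shows that the second sum in~\eqref{eq:selfbound} is $o(L)$.

Finally, by the chain rule,
\[
\KL(\mathsf P_{Y^n}\|\mathsf P^*)=\sum_i\E\,\KL(K_i^{\pi_i}\|K_i^{\hat\pi_i}).
\]
We have $\pi_i=\E[\bar A_i\mid Y^{i-1}]$. By convexity, the terms with $i\in u$ total at most the second sum in~\eqref{eq:selfbound}.

For $i\notin u$, the divergence vanishes unless $\pi_i>\mu$. In that event,~\eqref{eq:zeros} bounds it by
\[
\eta_n\,\kl(\pi_i\|\mu)\le\eta_n\,\kl\big(\E[\bar M_i\mid Y^{i-1}]\,\big\|\,\mu\big).
\]
By convexity again, these terms total at most $\eta_n\Sigma=o(L)$.
\end{proof}

We now derive the contradiction. Let $\mathsf Q$ be the joint law of the marks and the output when $V$ is sent over the actual channel. Since $\mathscr C$ is a DID code,
\begin{equation}\label{eq:typeII}
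\mathsf Q(Y^n\in\mathcal D_u,\ V\ne u)\le\lambda_2.
\end{equation}

\noindent\textbf{Case~1.} \emph{Fixed errors.}
Here $\mathsf P=\mathsf Q$ and $L=1$. By~\eqref{eq:typeII}, Proposition~\ref{prop:compare} and Pinsker's inequality, $\mathsf P^*(\mathcal D_u)\le\lambda_2+o(1)$. By~\eqref{eq:garble}, applying $\mathcal K$ and then $\mathcal D_u$ tests $W_0^m$ against $W_\eps^m$ with errors at most $\lambda_1$ and $\lambda_2+o(1)$. Thus, for every $c$,
\[
e^c\lambda_1+\lambda_2+o(1)\ge\E\min\{e^c,e^J\}.
\]
Choose $c$ with $\mathbb P(G_\sigma>c)=\lambda_1$. By~\eqref{eq:lim1}, the right side tends to $e^c\lambda_1+\Phi_\sigma(\lambda_1)$. Hence $\Phi_\sigma(\lambda_1)\le\lambda_2$. This is impossible, because $\sigma<\tau$ and $\Phi_\sigma(\lambda_1)$ is strictly decreasing in $\sigma$.

\noindent\textbf{Case~2.} \emph{Vanishing errors.}
Fix a small $\zeta>0$ with $(1+\zeta)t\le1$. By~\eqref{eq:garble}, H\"older's inequality and~\eqref{eq:m0},
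\begin{align*}
\mathsf P^*(\mathcal D_u^c)^{1+\zeta}
&\le\lambda_1^\zeta\,\big(\E_0(g^t/\mathsf z)^{1+\zeta}\big)^m\\
&=\lambda_1^\zeta\,e^{\sigma L[\psi(t+\zeta t)-(1+\zeta)\psi(t)]+o(L)}.
\end{align*}
The bracket equals $\zeta I_1(t)+O(\zeta^2)$, and $\sigma I_1(t)<e_1$. For small $\zeta$, we get $\mathsf P^*(\mathcal D_u^c)\le e^{-\delta L}$ with some $\delta>0$. Data processing and Proposition~\ref{prop:compare} then give
\begin{equation}\label{eq:reject}
\mathsf P(Y^n\notin\mathcal D_u)\le\frac{\KL(\mathsf P_{Y^n}\|\mathsf P^*)+\ln2}{\delta L}\to0.
\end{equation}

Next, the marks have the same law under $\mathsf P$ and $\mathsf Q$, and
\[
\frac{\mathrm d\mathsf P}{\mathrm d\mathsf Q}=\prod_{i\notin u}\frac{\mathrm dK_i^{A_i}}{\mathrm dW_{A_i}}(Y_i).
\]
Let $R_j=\E_j(g^{t-1}/\mathsf z_j)^{1+\zeta}\ge1$. Under $\mathsf Q$, condition on the marks and on $Y^{i-1}$. The $i$th factor then has $(1+\zeta)$th moment $R_1$ if $A_i=1$. If $A_i=0$, this moment is at most $R_0$ by convexity. Using~\eqref{eq:dominate},
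\[
\E_{\mathsf Q}\Big(\frac{\mathrm d\mathsf P}{\mathrm d\mathsf Q}\Big)^{1+\zeta}\le R_0^m\,\E R_1^{|T|}\le e^{m(R_0-1)+m\mu(R_1-1)}.
\]
Expand $R_0$ by~\eqref{eq:m0} and $R_1$ by~\eqref{eq:m1}, and use $\mu\sim\eps$. The values of $\psi$ at negative arguments cancel, and the last exponent becomes
\[
\sigma L\big[\psi(t+\zeta(t-1))-(1+\zeta)\psi(t)\big]+o(L).
\]
The bracket equals $\zeta I_2(t)+O(\zeta^2)$, and $\sigma I_2(t)<e_2$. For small $\zeta$, H\"older's inequality and~\eqref{eq:typeII} give
\[
\mathsf P(Y^n\in\mathcal D_u,\ V\ne u)^{1+\zeta}\le\lambda_2^\zeta\,\E_{\mathsf Q}\Big(\frac{\mathrm d\mathsf P}{\mathrm d\mathsf Q}\Big)^{1+\zeta}\to0.
\]
This event, the event in~\eqref{eq:reject} and $\{V=u\}$ cover the whole space. All three have vanishing probability under $\mathsf P$, a contradiction.

In both cases,~\eqref{eq:toolarge} fails for all large $n$. Letting $\xi\to0$ proves the upper bound in~\eqref{eq:cw}, and with it Theorem~\ref{thm:main}.\qed

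\smallskip
The theorem also settles larger alphabets in which one pair of letters is the hardest to separate.

\begin{corollary}[Larger Alphabets]\label{cor:qary}
Let $W_1,\dots,W_Q$ be mutually absolutely continuous. Suppose that one ordered pair $(W_j,W_{j+1})$ has tail indices $(\alpha,\beta)$ as in Definition~\ref{def:tails}. Suppose also that every other pair $x<x'$ satisfies
\[
W_x\Big(\frac{\mathrm dW_{x'}}{\mathrm dW_x}>y\Big)=y^{-\alpha_{xx'}+o(1)},\qquad 1<\alpha_{xx'}<\alpha.
\]
For errors as in Definition~\ref{def:regimes},
\[
\ln N^*=n\ln Q-(\theta+o(1))\,d_n\ln\frac nL,
\]
where $d_n$ is defined by~\eqref{eq:dn} for $(W_j,W_{j+1})$, with $n/Q$ in place of $(1-p)n$.
\end{corollary}

\begin{proof}
The \emph{pattern} of a word is obtained by merging the letters $j$ and $j+1$. A word consists of a pattern and a binary word on the merged positions.

For achievability, fix a composition that is uniform up to rounding, and let $k=\lceil\xi d_n\rceil$. Greedily choose patterns at mutual Hamming distance at least $Q^3k$. This costs $O(\xi d_n\Lambda)$ nats. On the merged positions, use the binary code and the tests constructed above. They separate words with the same pattern.

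Two patterns with the same composition have the same sum of letters. So at least a fraction $1/Q$ of their differences are increases. If $u$ and $v$ have different patterns, some pair $x<x'$ other than $(j,j+1)$ therefore occurs as $(u_i,v_i)$ at least $k$ times.

For each such pair, let $H=\{\mathrm dW_{x'}/\mathrm dW_x>e^{\Lambda/\alpha_{xx'}}\}$. The receiver for $u$ rejects if at least $kW_{x'}(H)/2$ outputs fall in $H$ at the positions where $u_i=x$. We have
\[
nW_x(H)=Le^{o(\Lambda)},\quad kW_{x'}(H)\ge Le^{(\frac1{\alpha_{xx'}}-\frac1\alpha+o(1))\Lambda}.
\]
By the Chernoff bounds, both errors of this test are negligible. Letting $\xi\to0$ gives the lower bound.

For the converse, take the largest composition class of an optimal code. By the lower bound, its composition tends to the uniform one. It therefore has $n'\sim2n/Q$ merged positions, of which $w\sim n'/2$ carry the letter $j+1$. Some pattern is shared by at least $N^*(n+1)^{-Q}Q^{-n}\binom{n'}w$ of its words. These words form a binary DID code, in which the remaining outputs only randomize the tests. Now apply~\eqref{eq:cw}.
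\end{proof}

For example, Corollary~\ref{cor:qary} covers amplitude keying over noncoherent Rayleigh fading whenever the smallest ratio of consecutive output variances is attained once and exceeds $2$.

\section{Conclusion}

We determined the second-order term of DID for binary-input channels with tail indices $1<\alpha<\beta\le2$. The result holds for fixed errors with sum below one, and for subexponentially vanishing errors with proportional exponents. The heavier tail fixes the number $d_n$ of flips that can go unnoticed. The lighter tail fixes how small a set must contain the compensating flips before they become visible, and this gives the cost $\theta\ln(n/L)$ per flip. On these channels, the gap is decided by mixtures of codewords, and a minimum distance equal to the detection threshold gives the wrong constant.

The two bounds meet because the tails are unequal, so that a logarithmic factor dominates the packing losses of order $d_n$. The method does not give the constant when the indices are equal, or for the BSC. That constant, and an efficient construction of the clustered codes, remain open here.

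\end{document}
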